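# Minimax Error Bounds for Density Projection in Continuous-State POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density projection replaces the belief state of a partially observable Markov decision process (POMDP) by the member of an exponential family that has the same $m$ moments. The error bound of Zhou, Fu and Marcus for this method depends on assumed constants and gives no rate in $m$. We determine the worst-case error for smooth models on $[0,1]^d$. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$, and suppose the model has smoothness $s$ in the current state and $r$ in the next state, measured by moments of its scores. For polynomial statistics and a smooth initial belief, both the value error and the loss of the policy driven by the projection filter are at most a constant times
$$\min\{H,\;H^{3/2}m^{-(r+s)/d}\}.$$
No mixing, filter stability, or positive lower bound on a density is required. We prove a matching lower bound, jointly in $m$ and $H$, for every exponential family with $m$ statistics. For the policy loss, it holds even if the statistics are chosen with full knowledge of the model.

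## I. Introduction

In a partially observable Markov decision process (POMDP), a controller acts on a system whose state it sees only through noise. The conditional distribution of the state, called the belief state, is sufficient for optimal control. For a continuous state it is infinite dimensional, so a numerical method has to compress it. This raises the question of how much performance is lost when only $m$ numbers are kept.

Zhou, Fu and Marcus [17] proposed to keep $m$ moments, by projecting each belief state onto an exponential family. Their Theorem 1 bounds the value error by $(\epsilon_1+\gamma\epsilon_2)/(1-\gamma)$, with a similar bound on the policy loss. Here $\gamma$ is the discount factor, $\epsilon_1$ is an assumed projection error, and $\epsilon_2$ comes from an assumed continuity of the value function with respect to the expected one-step costs. The constant $\epsilon_2$ is at least the difference in optimal value between any two beliefs with equal expected one-step costs. That difference does not depend on the family, so the bound need not tend to zero as $m$ grows.

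Other analyses of approximate beliefs are more explicit. Write $H=1/(1-\gamma)$. McAllester and Singh [11], building on Boyen and Koller [4], showed without mixing that an $L^1$ error $\epsilon$ per step costs $O(H^3\epsilon)$. The approximate information state theory of Subramanian et al. [16] gives, in its total variation form, bounds of order $H^2$ times the one-step error. Li et al. [10] and Kutay et al. [9] derived related guarantees for belief aggregation and finite-memory control. For continuous states, Kara et al. [8, Theorem 1] quantized the hidden state into $m$ cells. In dimension $d$ their bound has order $H^2m^{-1/d}/(1-\gamma K_T)$, where $K_T<1/\gamma$ is a Wasserstein Lipschitz constant of the transition kernel.

We show that on smooth models the error of density projection has the exact worst-case order
$$\mathcal E(m,H)=\min\{H,\;H^{3/2}m^{-(r+s)/d}\}. \tag{1}$$
The order $r$ governs the smoothness of the beliefs, and the order $s$ governs that of the cost-to-go. The two orders add, and the horizon exponent is $3/2$. In the weakest case $r=s=1$, our condition on the kernels is essentially bounded Fisher information, and the rate is already $H^{3/2}m^{-2/d}$. No other choice of $m$ sufficient statistics has a better worst case.

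The proof uses several known ideas. Poupart and Boutilier [13] measured projection errors against $\alpha$-vectors and used their orthogonality to the preserved statistics. Obtaining a product of two approximation errors from such orthogonality is the Aubin–Nitsche argument of finite element analysis [5]. The variance recursion of Sobel [15] was used by Azar et al. [1] to save a factor $\sqrt H$ in fully observed problems. Barron and Sheu [2] proved approximation rates for exponential families when the log-density is bounded and smooth. The main additional step here is Lemma 4. It bounds the effect of one projection by a *one-step* conditional variance, with a remainder small enough to be summed for all $m$ and $H$.

Sections II and III define the model and its projection. Section IV states the upper and lower bounds, and Section V concludes. The proofs are in the Appendix.

## II. Continuous-state POMDP

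The state space is $S=[0,1]^d$, the action set $A$ is finite, and the observations lie in a Borel space $O$ with a $\sigma$-finite measure $\nu$. Under action $a$, the state moves from $x$ to $x'$ with Lebesgue density $p_a(x'|x)$. An observation is then drawn with $\nu$-density $q_a(y|x')$. The one-step cost satisfies $0\le g(x,a)\le1$, and $\gamma\in(0,1)$. All these functions are Borel. We write
$$\langle b,u\rangle=\int_S bu\,dx,\qquad K_au(x)=\int_S p_a(x'|x)u(x')\,dx'.$$

A policy $\pi$ chooses $a_k$ as a Borel function of $y_{1:k}=(y_1,\dots,y_k)$. When $x_0$ has density $b$, the value of $\pi$ and the optimal value are
$$J_\pi(b)=E\sum_{k\ge0}\gamma^kg(x_k,a_k),\qquad J_*(b)=\inf_\pi J_\pi(b).$$
The belief state obeys $b_0=b$ and $b_{k+1}=\psi(b_k,a_k,y_{k+1})$, where
$$\psi(b,a,y)(x')=\frac{q_a(y|x')\int_S p_a(x'|x)b(x)\,dx}{Z(y|b,a)}. \tag{2}$$
The normalizer $Z(\cdot|b,a)$ is the density of the next observation. Where it vanishes, we let $\psi$ be the uniform density.

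## III. Projected Belief MDP

Consider an exponential family $\Omega$ with sufficient statistics $c_1,\dots,c_m$. The *projection* $b^p\in\Omega$ of a density $b$ is defined by
$$\langle b^p,c_i\rangle=\langle b,c_i\rangle,\qquad i=1,\dots,m. \tag{3}$$
It minimizes $D_{KL}(b\|f)$ over $f\in\Omega$ [17].

*Definition 1:* For $n\ge1$, let $V_n$ be the space of polynomials of degree at most $n$ in each coordinate. The *polynomial family* is $\Omega_n=\{e^P:P\in V_n,\ \int_Se^P=1\}$. It has $m=(n+1)^d-1$ statistics.

A nonzero polynomial vanishes only on a null set, so the moment vector of any density lies in the interior of the convex hull of the range of the statistics. The mean map of $\Omega_n$ is a homeomorphism onto this interior [6, Chapter 3]. Hence the projection onto $\Omega_n$ always exists.

The *projection filter* is the recursion
$$\tilde b_0=b,\qquad f_k=(\tilde b_k)^p,\qquad \tilde b_{k+1}=\psi(f_k,a_k,y_{k+1}). \tag{4}$$
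In the *projected belief MDP*, the observation $y_{k+1}$ in (4) is drawn from $Z(\cdot|f_k,a_k)$. We denote the resulting expectation by $\hat E$ and set
$$J^p_\pi(b^p)=\hat E\sum_{k\ge0}\gamma^k\langle f_k,g(\cdot,a_k)\rangle,\qquad J^p_*(b^p)=\inf_\pi J^p_\pi(b^p).$$
Since $A$ is finite and $g$ is bounded, $J_*$ and $J_*^p$ satisfy their Bellman equations, and policies that attain the minima in those equations are optimal [3]. Let $\mu_*^p:\Omega\to A$ be such a policy for the projected belief MDP. It can be applied to the true system in two ways:

- The *projection filter policy* $\hat\pi$ feeds the real observations into (4) and takes $a_k=\mu^p_*(f_k)$. It stores only $m$ numbers. It is the online controller of [17] with exact integration in place of particles.
- The *exact filter policy* $\bar\mu$ takes $a_k=\mu_*^p((b_k)^p)$. This is the policy analyzed in Theorem 1 of [17]. It requires the true belief state.

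As in that theorem, we assume that the filters and $\mu^p_*$ are computed exactly.

## IV. Analysis of Error Bounds

### A. Value Function Approximation

*1) Notations:* For vectors and multi-indices, $|\cdot|$ is the $\ell^1$ norm. For a nonnegative $u\in C^j(S)$, define
$$R_j[u]=\max\Big\{1,\ \max_{1\le|\kappa|\le j}\Big|\frac{\partial^\kappa u}{u}\Big|^{1/|\kappa|}\Big\},\qquad G_j[u]=u\,R_j[u]^{2j},\qquad I_j(u)=\int_SG_j[u].$$
At a zero of $u$, we set $G_j[u]=0$ if all derivatives up to order $j$ vanish there, and $G_j[u]=\infty$ otherwise. For a density $b$, the quantity $I_1(b)$ is comparable to one plus its Fisher information.

Fix integers $r,s\ge1$ and put $\ell=\max\{r,s\}$.

*Assumption 1:* There is a constant $L$ such that the following hold for all $a\in A$ and $x\in S$.

(i) $g(\cdot,a)\in C^s(S)$, and its derivatives up to order $s$ are bounded by $L$.

(ii) The density $p_a(x'|x)$, its derivatives in $x$ up to order $s$, and its derivatives in $x'$ up to order $r$ are continuous on $S\times S$. Moreover,
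$$\int_SG_s[p_a(x'|\cdot)](x)\,dx'\le L,\qquad I_r(p_a(\cdot|x))\le L.$$

(iii) $q_a(y|\cdot)\in C^r(S)$ for every $y$, and $\int_OG_r[q_a(y|\cdot)](x)\,\nu(dy)\le L$.

*Remark 1:* Condition (iii) holds for a $C^r$ sensor with additive nondegenerate Gaussian noise. Condition (ii) holds for a $C^s$ drift with Gaussian noise conditioned on $x'\in S$. It also holds for additive noise with a standard smooth bump density that keeps the state in $S$. Densities may vanish on open sets, and the system may have several closed classes.

Below, $C$ denotes a constant that depends only on $d,r,s,L$ and may change from line to line. In particular, it is independent of $n$, $\gamma$, $A$ and $O$.

*2) Main Idea:* Fix a policy $\pi$. Let $\alpha_k(x)=\alpha_k(x;y_{1:k})\in[0,1]$ be $(1-\gamma)$ times the expected discounted cost of continuing $\pi$ in the true system from state $x$ after history $y_{1:k}$. Then
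$$\alpha_k=(1-\gamma)g(\cdot,a_k)+\gamma K_{a_k}\beta_k,\qquad \beta_k(x')=\int_O q_{a_k}(y|x')\,\alpha_{k+1}(x';y_{1:k},y)\,\nu(dy). \tag{5}$$
Lemma 1 expresses the total error through these functions. It makes no comparison between $b_k$ and $f_k$, so filter stability plays no role.

*Lemma 1:* For every policy $\pi$ and density $b$,
$$(1-\gamma)\big(J_\pi(b)-J^p_\pi(b^p)\big)=\sum_{k\ge0}\gamma^k\hat E\langle\tilde b_k-f_k,\alpha_k\rangle. \tag{6}$$

For $\Omega_n$, the residual $\tilde b_k-f_k$ has size $n^{-r}$ and annihilates $V_n$, while $\alpha_k$ is within $Cn^{-s}$ of $V_n$. This gives an error of order $H^2n^{-r-s}$. To save a further factor $\sqrt H$, define
$$v_k=K_{a_k}(\beta_k^2)-(K_{a_k}\beta_k)^2,\qquad \sigma_k=(1-\gamma+\gamma v_k)^{1/2}\le 1. \tag{7}$$
The derivatives of $\alpha_k$ are bounded by $C\sigma_k$. In the true system, the expected discounted sum of $\sigma_k^2$ is bounded by a constant. We need this sum under $\hat E$, and we control it by estimating the effect of projection on $\alpha_k^2$ as well as on $\alpha_k$.

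*3) Error Bound:* Lemma 2 collects the regularity that follows from the model.

*Lemma 2:* Under Assumption 1:

(a) For every density $f$ and action $a$, $\int I_r(\psi(f,a,y))\,Z(y|f,a)\,\nu(dy)\le C$.

(b) For every policy and history, and for $1\le|\kappa|\le s$,
$$|\partial^\kappa\alpha_k|+|\partial^\kappa(\alpha_k^2)|\le C\sigma_k,\qquad \sigma_k(x)\le C\big(\sigma_k(\xi)+|x-\xi|^s\big)\quad(x,\xi\in S).$$

Lemma 3 is an approximation estimate of the Barron–Sheu type. We need a form that allows zeros and is linear in $I_r(b)$, so that it can be averaged over observations.

*Lemma 3:* Let $\Omega=\Omega_n$ with $n\ge2\ell$. Every density $b\in C^r(S)$ satisfies $D_{KL}(b\|b^p)\le Cn^{-2r}I_r(b)$.

Lemma 4 bounds the effect of a single projection.

*Lemma 4:* Let $\Omega=\Omega_n$ with $n\ge2\ell$. Suppose that $u\in C^s(S)$ and a Borel function $\sigma:S\to[0,1]$ satisfy
$$|\partial^\kappa u|\le C_0\sigma\quad(|\kappa|=s),\qquad \sigma(x)\le C_0\big(\sigma(\xi)+|x-\xi|^s\big)\quad(x,\xi\in S).$$
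Then, with $C$ depending also on $C_0$, every density $b$ satisfies
$$|\langle b-b^p,u\rangle|\le Cn^{-s}\|b-b^p\|_1. \tag{8}$$
If $b\in C^r(S)$ and $\delta(b):=n^{-r-s}I_r(b)^{1/2}$ is finite, then also
$$|\langle b-b^p,u\rangle|\le C\delta(b)\big(\langle b^p,\sigma^2\rangle^{1/2}+\delta(b)\big). \tag{9}$$

These lemmas yield the upper bound.

**Theorem 1:** Let Assumption 1 hold and let $\Omega=\Omega_n$. There is a constant $C=C(d,r,s,L)$ such that, with
$$\epsilon_n(b)=C\big(H^{3/2}n^{-r-s}+Hn^{-s}\|b-b^p\|_1\big),$$
the following hold for all $n\ge1$, all $\gamma\in(0,1)$ and all densities $b$:
$$|J_*(b)-J_*^p(b^p)|\le\sup_\pi|J_\pi(b)-J^p_\pi(b^p)|\le\epsilon_n(b), \tag{10}$$
$$0\le J_{\hat\pi}(b)-J_*(b)\le2\epsilon_n(b), \tag{11}$$
$$0\le J_{\bar\mu}(b)-J_*(b)\le2\epsilon_n(b)+CH^{5/2}n^{-r-s}. \tag{12}$$
If $I_r(b)\le L$, then the errors in (10) and (11) are at most a constant times $\mathcal E(m,H)$.

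*Remark 2:* The proof uses $V_n$ only through the kernel $\Lambda$ in (16). It therefore also applies to piecewise polynomials of degree less than $\ell$ on a grid of $n^d$ cubes, where cubes are allowed to have zero mass. For this family, take $\Lambda(\xi,x)=n^d$ when $\xi$ and $x$ lie in the same cube, and $0$ otherwise. When $r=s=1$ this is projection onto histograms, the analogue of the quantization in [8], and the error is of second order in the cell diameter. The hypotheses are not nested: [8] needs no transition density, while we need no condition such as $\gamma K_T<1$.

*Remark 3:* Lemma 1 holds for any state space and any family for which the projections exist. Let $\varrho\le1/2$ be the supremum, over $a$ and $0\le\beta\le1$, of the uniform distance from $(1-\gamma)g(\cdot,a)+\gamma K_a\beta$ to $\mathrm{span}\{1,c_1,\dots,c_m\}$. Let $\epsilon$ bound the expected $L^1$ projection error after one Bayes step from a member of $\Omega$. By (3) and (6), the bounds (10) and (11) hold with $H\varrho(\|b-b^p\|_1+H\epsilon)$ in place of $\epsilon_n(b)$. This coarser estimate covers, for example, the Gaussian family, and needs no continuity assumption on value functions.

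### B. Lower Bound

We now allow any exponential family on $S$ with $m$ integrable statistics for which (3) defines the projections. The only property used is that $b^p$ is a Borel function of $m$ moments of $b$.

**Theorem 2:** There are constants $L_0,c>0$ and a density $b_0$ with $I_r(b_0)\le L_0$, all depending only on $d,r,s$, such that the following hold for every $m\ge1$ and $\gamma\in[1/2,1)$. All models below satisfy Assumption 1 with $L=L_0$.

(a) For every family with $m$ statistics, there is a model with two actions and four observations in which
$$J_{\hat\pi}(b_0)-J_*(b_0)\ge c\,\mathcal E(m,H).$$
There is also such a model in which $|J_*(b_0)-J_*^p(b_0^p)|\ge c\,\mathcal E(m,H)$.

(b) There is a single model in which, for every family with $m$ statistics,
$$\min\{J_{\hat\pi}(b_0),J_{\bar\mu}(b_0)\}-J_*(b_0)\ge c\,\mathcal E(m,H).$$

*Remark 4:* For $L\ge L_0$ and $\gamma\ge1/2$, Theorems 1 and 2 show that (1) is the minimax order of both the value error and the loss of $\hat\pi$. Equivalently, for small $\varepsilon$, the number of statistics necessary and sufficient to guarantee $(1-\gamma)(J_{\hat\pi}-J_*)\le\varepsilon$ is
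$$\Theta\big((\sqrt H/\varepsilon)^{d/(r+s)}\big).$$
Part (b) also shows that the rate in $m$ in (12) is optimal. Its model has $2^{O(m)}$ actions and $O(m)$-dimensional observations, which Theorem 1 permits.

## V. Conclusion

We determined the worst-case error of density projection for smooth POMDPs on a cube, up to constants, jointly in the number of statistics and the discount factor. Polynomial statistics attain the optimal order for the value function and for the policy driven by the projection filter.

For the exact filter policy, our bounds agree in $m$ but differ by up to a factor $H$, and we do not know whether that factor is necessary. We have not addressed Monte Carlo error or the cost of solving the $m$-dimensional projected belief MDP.

## VI. Appendix

**Preliminaries.** We record three tools.

*Mixtures and products.* The function $G_j[u]$ is the maximum of $u$ and the terms $|\partial^\kappa u|^t/u^{t-1}$ with $t=2j/|\kappa|\ge2$. It is therefore a convex, lower semicontinuous, positively homogeneous function of $u$ and its derivatives. Leibniz's rule gives $R_j[uv]\le R_j[u]+R_j[v]$ where $uv>0$, so there
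$$G_j[uv]\le4^j\big(vG_j[u]+uG_j[v]\big). \tag{13}$$
The derivatives of a $C^j$ function up to order $j$ vanish almost everywhere on its zero set. Hence (13) holds almost everywhere on $S$.

*Comparison along segments.* Define
$$\Gamma_j[u](\xi,x)=|x-\xi|^{2j}\int_0^1G_j[u](\xi+t(x-\xi))\,dt.$$
Each partial derivative of $(u+\varepsilon)^{1/(2j)}$ is at most $G_j[u]^{1/(2j)}/(2j)$ in absolute value. Integrate along the segment from $\xi$ to $x$, apply Jensen's inequality, and let $\varepsilon\to0$. For every $x'$ on that segment, this gives
$$|u(x')^{1/(2j)}-u(\xi)^{1/(2j)}|\le\tfrac12\Gamma_j[u](\xi,x)^{1/(2j)},\qquad\text{so}\quad u(x)\le C\big(u(\xi)+\Gamma_j[u](\xi,x)\big). \tag{14}$$
For each fixed $z$, Tonelli's theorem gives
$$\int_{\{\xi:\ \xi,\,\xi+z\in S\}}\Gamma_j[u](\xi,\xi+z)\,d\xi\le|z|^{2j}I_j(u). \tag{15}$$

*A polynomial partition of unity.* Let $n\ge2\ell$, $M=d+4\ell$ and $\omega(z)=n^d(1+n|z|)^{-M}$. Then $\int_{\mathbb R^d}\omega(z)(1+n|z|)^{2\ell}dz\le C$. There is a continuous $\Lambda:S\times S\to[0,\infty)$ such that $\Lambda(\xi,\cdot)$ is a polynomial of degree at most $n/2$ in each coordinate and
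$$\int_S\Lambda(\xi,x)\,d\xi=1,\qquad \Lambda(\xi,x)\le Cn^d(1+n|x-\xi|)^{-2M}. \tag{16}$$

By taking tensor products, it suffices to construct $\Lambda$ for $d=1$. Let $\mathcal J(t)$ be the Jackson kernel [7] proportional to $(\sin(it/2)/\sin(t/2))^{2M}$, where $i=\lfloor n/(2M)\rfloor+1$, normalized to have integral one on $[-\pi,\pi]$. It is an even trigonometric polynomial of degree at most $n/2$, and $\mathcal J(t)\le Cn(1+n|t|)^{-2M}$ for $|t|\le\pi$. Write $x=\frac12+\cos t$ and $\xi=\frac12+\cos t'$ with $t,t'\in[\pi/3,2\pi/3]$, and put
$$\Lambda(\xi,x)=\frac1{\sin t'}\sum_{v=t',\ 2\pi/3-t',\ 4\pi/3-t'}\big(\mathcal J(v-t)+\mathcal J(v+t)\big).$$
Each summand is even in $t$, hence a polynomial in $x$. As $t'$ varies, the three values of $v$ cover $[0,\pi]$ once, which gives the identity in (16). The distance from $v\pm t$ to $2\pi\mathbb Z$ is at least $|t'-t|\ge|\xi-x|$, which gives the inequality.

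We use two consequences. First, $(1+n|x-\xi|)^{4\ell}\Lambda(\xi,x)\le C\omega(x-\xi)$. Second, if $T_\xi$ are polynomials of degree less than $\ell$ with coefficients integrable in $\xi$, then $\int\Lambda(\xi,\cdot)T_\xi(\cdot)\,d\xi\in V_n$.

**Proof of Lemma 1:** By (2) and (5),
$$\langle f_k,\alpha_k\rangle=(1-\gamma)\langle f_k,g(\cdot,a_k)\rangle+\gamma\hat E[\langle\tilde b_{k+1},\alpha_{k+1}\rangle\mid y_{1:k}].$$
Multiply by $\gamma^k$, take expectations, and sum over $k$. Since $\langle\tilde b_0,\alpha_0\rangle=(1-\gamma)J_\pi(b)$, this gives (6). □

**Proof of Lemma 2:** (a) Let $u=\int p_a(\cdot|x)f(x)\,dx$. Convexity gives $I_r(u)\le L$. By homogeneity and (13), the integral in the statement is at most
$$\int I_r\big(q_a(y|\cdot)u\big)\,\nu(dy)\le4^r\Big(I_r(u)+\int_Su(x)\int_OG_r[q_a(y|\cdot)](x)\,\nu(dy)\,dx\Big)\le2\cdot4^rL.$$

(b) We omit the indices $k$ and $a_k$. For $1\le|\kappa|\le s$ we have $\int\partial_x^\kappa p(x'|x)\,dx'=0$. By the Cauchy–Schwarz inequality and Assumption 1(ii),
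$$|\partial^\kappa K\beta(x)|=\Big|\int\partial^\kappa_xp(x'|x)\big(\beta(x')-K\beta(x)\big)dx'\Big|\le\sqrt{Lv(x)}.$$
Here we used that $\partial_x^\kappa p=0$ for almost every $x'$ with $p=0$, because $G_s$ is integrable. Therefore $|\partial^\kappa\alpha|\le C(1-\gamma+\gamma\sqrt v)\le C\sigma$. Since $\alpha,\sigma\le1$, Leibniz's rule gives the same bound for $\alpha^2$.

Next apply (14) to $p(x'|\cdot)$ for each $x'$. We obtain
$$v(x)\le\int p(x'|x)\big(\beta(x')-K\beta(\xi)\big)^2dx'\le Cv(\xi)+C\int\Gamma_s[p(x'|\cdot)](\xi,x)\,dx'.$$
The last integral is at most $L|x-\xi|^{2s}$, and the bound on $\sigma$ follows. □

**Proof of Lemma 3:** We may assume that $I=I_r(b)$ is finite. Write $R,G,\Gamma$ for $R_r[b],G_r[b],\Gamma_r[b]$, and let $\Phi(u,v)=u\log(u/v)-u+v$. For $P\in V_n$ and $Z=\int e^P$,
$$\int\Phi(b,e^P)=D_{KL}(b\|e^P/Z)+Z-1-\log Z\ge D_{KL}(b\|b^p).$$
It is therefore enough to find $P\in V_n$ with $\int\Phi(b,e^P)\le Cn^{-2r}I$.

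*Step 1: a local error.* Put
$$\eta(\xi)=n^{-2r}G(\xi)+\int_S\omega(x-\xi)\big(\Gamma(\xi,x)+n^{-2r}G(x)\big)dx,\qquad \lambda=\max\{b,\eta\}.$$
By (15), $\int\eta\le Cn^{-2r}I$. Also $\eta$ has a positive lower bound, so $\log\lambda$ is integrable. We discard the null set where $\eta=\infty$.

Let $w=b^{1/(2r)}$. The derivative bound preceding (14) shows that $w\in W^{1,2r}$ with $|\nabla w|^{2r}\le CG$. Set $D_\xi(x)=(w(x)-w(\xi))^{2r}$. Then $D_\xi(x)\le\Gamma(\xi,x)$, and Young's inequality gives $n^{-1}|\nabla D_\xi|\le C(D_\xi+n^{-2r}G)$.

Apply the Sobolev embedding $W^{1,1}\subset L^{1+1/d}$ on each of the $n^d$ subcubes of side $1/n$ and add. For $F\in W^{1,1}$ this yields
$$\Big(n^d\int_S|F|^{1+1/d}\Big)^{d/(d+1)}\le Cn^d\int_S\big(|F|+n^{-1}|\nabla F|\big).$$
Take $F(x)=(1+n|x-\xi|)^{-M}D_\xi(x)$. Using (16) and $1+1/d\le2$, we get
$$\int_S\Lambda(\xi,x)D_\xi(x)^{1+1/d}dx\le C\eta(\xi)^{1+1/d}. \tag{17}$$

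*Step 2: local approximations.* Call $\xi$ *regular* if $\eta(\xi)\le b(\xi)$. At such a point $b(\xi)>0$ and $R(\xi)\le n$, and we let $T_\xi$ be the Taylor polynomial of $\log b$ at $\xi$ of degree $r-1$. At other points let $T_\xi\equiv\log\lambda(\xi)$. Where $b>0$ we have $|\partial^\kappa\log b|\le CR^{|\kappa|}$ for $1\le|\kappa|\le r$. Hence in both cases
$$|T_\xi(x)-\log\lambda(\xi)|\le C(1+n|x-\xi|)^r. \tag{18}$$
Call a pair $(\xi,x)$ *regular* if $\xi$ is regular and $\Gamma(\xi,x)\le b(\xi)$. Define $U(\xi,x)=T_\xi(x)$ on regular pairs, and $U(\xi,x)=\log\lambda(\xi)$ on all other pairs.

On a regular pair, (14) shows that $b$ is within constant factors of $b(\xi)$ on the whole segment from $\xi$ to $x$. Taylor's formula gives
$$|\log b(x)-U|^2\le C|x-\xi|^{2r}\int_0^1R(\xi+t(x-\xi))^{2r}dt\le C\,\Gamma(\xi,x)/b(\xi)\le C.$$
Since $\Phi(u,ue^t)=u(e^t-1-t)$, it follows that $\Phi(b(x),e^U)\le C\Gamma(\xi,x)$.

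On any other pair, $\eta(\xi)\le\lambda(\xi)\le\eta(\xi)+\Gamma(\xi,x)$ and $b(x)\le C(\lambda(\xi)+D_\xi(x))$. The inequality $\Phi(u,v)\le v+d\,u^{1+1/d}v^{-1/d}$ then gives
$$\Phi(b(x),e^U)\le C\big(\eta(\xi)+\Gamma(\xi,x)+D_\xi(x)^{1+1/d}\eta(\xi)^{-1/d}\big).$$
Combining the two cases with (17), we obtain
$$\iint\Lambda(\xi,x)\,\Phi(b(x),e^{U(\xi,x)})\,dx\,d\xi\le C\int\eta. \tag{19}$$

*Step 3: a global polynomial.* Define
$$P(x)=\int\Lambda(\xi,x)T_\xi(x)\,d\xi,\qquad P_1(x)=\int\Lambda(\xi,x)U(\xi,x)\,d\xi,\qquad P_2=P-P_1.$$
Then $P\in V_n$. The map $t\mapsto\Phi(u,e^t)$ is convex, so (19) gives $\int\Phi(b,e^{P_1})\le C\int\eta$.

By (18), $|P_2|\le C$. Moreover, $T_\xi(x)\ne U(\xi,x)$ only if $b(\xi)<\Gamma(\xi,x)$, and in that case $b(x)\le C\Gamma(\xi,x)$ by (14). Jensen's inequality and (18) now give
$$\int bP_2^2\le C\iint\omega(x-\xi)\Gamma(\xi,x)\,dx\,d\xi\le C\int\eta.$$

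Finally, for bounded $t$ we have $\Phi(u,ve^t)\le C(\Phi(u,v)+ut^2)$. This is immediate for $u=0$. For $u>0$ it reads $\phi(a+t)\le C(\phi(a)+t^2)$, where $\phi(a)=e^a-1-a$. That inequality holds because $\phi(a)$ is comparable to $a^2$ on bounded sets, and $\phi(a+t)\le C\phi(a)$ for $|a|\ge1$. Hence $\int\Phi(b,e^P)\le C\int\eta\le Cn^{-2r}I$. □

**Proof of Lemma 4:** Write $f=b^p$. Let $T_\xi$ be the Taylor polynomial of $u$ at $\xi$ of degree $s-1$, and let $P=\int\Lambda(\xi,\cdot)T_\xi\,d\xi\in V_n$. Taylor's formula and Jensen's inequality give
$$|u(x)-P(x)|^2\le C\int_S\Lambda(\xi,x)|x-\xi|^{2s}\int_0^1\sigma(x+t(\xi-x))^2\,dt\,d\xi. \tag{20}$$
In particular, $\|u-P\|_\infty\le Cn^{-s}$. Since $\langle b-f,P\rangle=0$, this proves (8).

For (9), put
$$\delta=\delta(b),\qquad B=\langle f,\sigma^2\rangle+\delta^2,\qquad \tau=\min\{\sigma,n^{-s}\}.$$
By Lemma 3, $h^2:=\int(\sqrt b-\sqrt f)^2\le D_{KL}(b\|f)\le Cn^{-2r}I_r(b)$, so $hn^{-s}\le C\delta$. We will show that $\langle b+f,(u-P)^2\rangle\le Cn^{-2s}B$.

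*Step 1: the truncated function.* We have $b\le2f+2(\sqrt b-\sqrt f)^2$, and the same holds with $b$ and $f$ exchanged. Thus, whenever $0\le F\le Cn^{-2s}$,
$$\langle b,F\rangle\le2\langle f,F\rangle+C\delta^2,\qquad\langle f,F\rangle\le2\langle b,F\rangle+C\delta^2. \tag{21}$$
In particular, $\langle b,\tau^2\rangle\le CB$. For $t\in[0,1]$ define
$$F_t(x)=\int_S\omega(\xi-x)\,\tau(x+t(\xi-x))^2\,d\xi\le Cn^{-2s}.$$
Substitute $z=\xi-x$ and use $b(x)\le C(b(x+tz)+\Gamma_r[b](x+tz,x))$. Integrating first in $x$ and applying (15), we find
$$\langle b,F_t\rangle\le C\int_{\mathbb R^d}\omega(z)\big(\langle b,\tau^2\rangle+n^{-2s}|z|^{2r}I_r(b)\big)dz\le CB.$$
Together with (21), this gives
$$\langle b+f,F_t\rangle\le CB\qquad(0\le t\le1). \tag{22}$$

*Step 2: passing from $b$ to $f$.* For all $x,\xi\in S$,
$$\sigma(x)\le C\big(\sigma(\xi)+(1+n|x-\xi|)^s\tau(x)\big). \tag{23}$$
Indeed, either $\tau(x)=\sigma(x)$, or $\tau(x)=n^{-s}$ and (23) follows from the hypothesis on $\sigma$.

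Since $\Lambda(\xi,\cdot)\in V_n$, its integrals against $b$ and $f$ agree. We apply (23), use this equality, and then apply (23) with $x$ and $\xi$ exchanged:
$$\begin{aligned}
\langle b,\sigma^2\rangle&\le C\iint\Lambda(\xi,x)b(x)\sigma(\xi)^2\,dx\,d\xi+C\langle b,\tau^2\rangle\\
&=C\iint\Lambda(\xi,x)f(x)\sigma(\xi)^2\,dx\,d\xi+C\langle b,\tau^2\rangle\\
&\le C\big(\langle f,\sigma^2\rangle+\langle f,F_1\rangle+\langle b,\tau^2\rangle\big)\le CB.
\end{aligned} \tag{24}$$

*Step 3: the Taylor remainder.* In (20), use (23) to compare $\sigma(x+t(\xi-x))$ with $\sigma(x)$. This gives
$$(u-P)^2\le Cn^{-2s}\Big(\sigma^2+\int_0^1F_t\,dt\Big).$$
By (22) and (24), $\langle b+f,(u-P)^2\rangle\le Cn^{-2s}B$. The Cauchy–Schwarz inequality now yields
$$|\langle b-f,u\rangle|=|\langle b-f,u-P\rangle|\le h\big(2\langle b+f,(u-P)^2\rangle\big)^{1/2}\le C\delta\sqrt B,$$
which implies (9). □

**Proof of Theorem 1:** All values lie in $[0,H]$, so the case $n<2\ell$ follows by enlarging $C$. Let $n\ge2\ell$ and fix a policy $\pi$. Define
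$$W=\sum_{k\ge0}\gamma^k\hat E\langle f_k,\sigma_k^2\rangle\le H,\qquad \Delta^2=\sum_{k\ge1}\gamma^k\hat E\,\delta(\tilde b_k)^2.$$
Lemma 2(a) gives $\Delta^2\le CHn^{-2(r+s)}$. By Lemma 2(b), inequality (9) applies with $\sigma=\sigma_k$ to both $u=\alpha_k$ and $u=\alpha_k^2$. The Cauchy–Schwarz inequality then gives
$$\sum_{k\ge1}\gamma^k\hat E\Big(|\langle\tilde b_k-f_k,\alpha_k\rangle|+|\langle\tilde b_k-f_k,\alpha_k^2\rangle|\Big)\le C(\Delta\sqrt W+\Delta^2). \tag{25}$$

We next bound $W$. By (5) and convexity, $\alpha_k^2\le1-\gamma+\gamma(K_{a_k}\beta_k)^2$. With (7), this gives
$$\alpha_k^2+\sigma_k^2\le2(1-\gamma)+\gamma K_{a_k}(\beta_k^2).$$
Integrate against $f_k$ and apply Jensen's inequality in the definition of $\beta_k$:
$$\langle f_k,\alpha_k^2\rangle+\langle f_k,\sigma_k^2\rangle\le2(1-\gamma)+\gamma\hat E[\langle\tilde b_{k+1},\alpha_{k+1}^2\rangle\mid y_{1:k}].$$
Multiplying by $\gamma^k$, taking expectations and summing, we obtain
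$$W\le2+\sum_{k\ge1}\gamma^k\hat E\langle\tilde b_k-f_k,\alpha_k^2\rangle\le2+C(\Delta\sqrt W+\Delta^2).$$
Hence $\sqrt W\le C(1+\Delta)$.

Now use (6), with (8) for the term $k=0$ and (25) for the other terms:
$$(1-\gamma)|J_\pi(b)-J_\pi^p(b^p)|\le Cn^{-s}\|b-b^p\|_1+C(\Delta+\Delta^2).$$
If $\Delta\le1$, the term $\Delta^2$ is absorbed by $\Delta$. If $\Delta>1$, the left side is at most $1<\Delta$. In either case the error is at most $\epsilon_n(b)$, uniformly in $\pi$. This proves (10).

The policy $\hat\pi$ is a function of the observations and is optimal in the projected belief MDP. Therefore
$$J_{\hat\pi}(b)\le J^p_*(b^p)+\epsilon_n(b)\le J_*(b)+2\epsilon_n(b),$$
which is (11).

For (12), let $Q_*(b,a)$ and $Q^p_*(b^p,a)$ be the infima of $J_\pi(b)$ and $J^p_\pi(b^p)$ over policies with first action $a$. They differ by at most $\epsilon_n(b)$. Since $\bar\mu(b)$ minimizes $Q_*^p(b^p,\cdot)$, we have $Q_*(b,\bar\mu(b))-J_*(b)\le2\epsilon_n(b)$. Telescoping the Bellman equation along the true beliefs under $\bar\mu$ gives
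$$J_{\bar\mu}(b)-J_*(b)=\sum_{k\ge0}\gamma^kE\big[Q_*(b_k,a_k)-J_*(b_k)\big]\le2\sum_{k\ge0}\gamma^kE\,\epsilon_n(b_k).$$
For $k\ge1$, Pinsker's inequality and Lemmas 2(a) and 3 give $E\|b_k-(b_k)^p\|_1\le Cn^{-r}$. This proves (12).

Finally, if $I_r(b)\le L$, then $\|b-b^p\|_1\le Cn^{-r}$ by Lemma 3 and Pinsker's inequality. The last assertion follows because $m\le(2n)^d$ and all errors are at most $H$. □

**Proof of Theorem 2:** We construct models in which the controller must guess a fixed hidden sign. Evidence about the sign is available only through fine-scale details of the belief.

*Step 1: the models.* Take four disjoint congruent closed cubes $S_{\theta z}$ in the interior of $S$, indexed by $\theta,z\in\{\pm1\}$. Let $\rho_{\theta z}$ be translates of one smooth density, supported in $S_{\theta z}$ and equal to a positive constant on a smaller cube $S'_{\theta z}$. Let $\{\chi_{\theta z}\}$ be a smooth partition of unity on $S$ with $\chi_{\theta z}=1$ on $S_{\theta z}$.

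We choose each of these functions to be the $2\ell$-th power of a smooth function. For the partition, this is done by raising any such partition to the power $2\ell$ and renormalizing. If $u=v^{2\ell}$ with $v$ smooth, then $|\partial^\kappa u|\le C|v|^{2\ell-|\kappa|}$ for $|\kappa|\le\ell$. Hence $G_r$ and $G_s$ are bounded for all these functions. Put $b_0=(\rho_{1,1}+\rho_{-1,1})/2$.

Let $N$ be a $d$-th power, and divide each $S'_{\theta z}$ into $N$ congruent subcubes. Fix a nonzero smooth function with mean zero, absolute value at most one, and compact support in $(0,1)^d$. Let $\varphi_j$ be the sum of its rescaled copies on the $j$-th subcubes of the four cubes. Then
$$\langle\rho_{\theta z},\varphi_j\rangle=0,\qquad\langle\rho_{\theta z},\varphi_i\varphi_j\rangle=\frac{c_0}{N}\mathbf 1_{\{i=j\}}, \tag{26}$$
where $c_0\in(0,1]$ does not depend on $N$. For $w\in[-1,1]^N$, write $\varphi_w=\sum_jw_j\varphi_j$. We have $|\varphi_w|\le1$ and $|\partial^\kappa\varphi_w|\le CN^{|\kappa|/d}$ for $|\kappa|\le\ell$.

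An action is a pair $a=(\vartheta,w)\in\{\pm1\}\times\mathcal W$, where $\mathcal W\subset[-1,1]^N$ is finite. An observation is a pair $(z,y)$. Its reference measure is counting measure on $\{\pm1\}$ times a symmetric probability measure $\nu_0$ on $[-1,1]^N$. Define
$$p_a(x'|x)=\sum_{\theta,z,z'}\chi_{\theta z}(x)\,\frac{1+\theta z'\varepsilon_2\varphi_w(x)}2\,\rho_{\theta z'}(x'),$$
$$q(z,y|x)=\big(1+\varepsilon_1\varphi_y(x)\big)\sum_\theta\chi_{\theta z}(x),\qquad g(x,a)=\sum_z\chi_{-\vartheta,z}(x).$$
Set $\varepsilon_1=\frac12N^{-r/d}$, and choose $\varepsilon_2\le\frac12N^{-s/d}$ so that
$$\delta:=c_0\varepsilon_1\varepsilon_2=\min\{\tfrac{c_0}4N^{-(r+s)/d},\,H^{-1/2}\}.$$
The factors $1+\varepsilon_1\varphi_y$ and $1\pm\varepsilon_2\varphi_w$ lie in $[1/2,3/2]$. Their derivatives are bounded up to orders $r$ and $s$, respectively. Subadditivity of $G_j$ and (13), which here holds everywhere, show that Assumption 1 holds with some $L_0=L_0(d,r,s)$. We enlarge $L_0$ so that $I_r(b_0)\le L_0$.

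We will choose $N\le Cm$. Then $\delta H^{3/2}$ is at least a constant times $\mathcal E(m,H)$, so it suffices to prove lower bounds of order $\delta H^{3/2}$.

*Step 2: the observed process.* Starting from $b_0$, the state lies in $S_{\theta z_k}$, where the sign $\theta$ is uniform and never changes. The cost at time $k$ is $\mathbf 1_{\{\vartheta_k\ne\theta\}}$. For $k\ge1$, the observation is $(z_k,y_k)$. By (26), $y_k$ has law $\nu_0$ and is independent of the triple consisting of $\theta$, $z_k$ and the earlier observations. Given $\theta$ and the observations up to time $k$, the state has density $\rho_{\theta z_k}(1+\varepsilon_1\varphi_{y_k})$. Thus $z_1$ is a fair sign independent of $\theta$, and for $k\ge1$,
$$E[z_{k+1}\mid\theta,z_{1:k},y_{1:k}]=\theta\delta\,\frac{w_k\cdot y_k}N. \tag{27}$$

From any prior density, the posterior after observing $(z,y)$ has the form
$$\sum_\theta\lambda_\theta\,\rho_{\theta z}(1+\varepsilon_1\varphi_y), \tag{28}$$
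where the weights $\lambda_\theta$ depend on neither $y$ nor $\varepsilon_1$. Given statistics $c_1,\dots,c_m$, let $\mathsf M$ be the $4m\times N$ matrix with entries $\langle\rho_{\theta z}\varphi_j,c_i\rangle$, with rows indexed by $(\theta,z,i)$. The projection of (28) depends on $y$ only through $\mathsf My$.

*Step 3: a policy that uses all observations.* Suppose that
$$\int\max_{w\in\mathcal W}|w\cdot y|\,\nu_0(dy)\ge N/2. \tag{29}$$
Choose $w_k$ to maximize $|w\cdot y_k|$, and put $\zeta_k=z_{k+1}\,\mathrm{sign}(w_k\cdot y_k)$, with $\mathrm{sign}(0)=1$. By (27), given $\theta$, the signs $\zeta_1,\zeta_2,\dots$ are independent with common mean $\theta\delta'$, where $\delta/2\le\delta'\le\delta$.

Let $j=2i+1$ be the least odd integer that is at least $H$. The probability that a majority of $j$ independent signs of mean $t$ is positive equals $1/2$ at $t=0$. Its derivative in $t$ is
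$$\frac j2\binom{2i}i4^{-i}(1-t^2)^i.$$
Since $H\ge2$ and $i\le H$, this is at least a universal constant times $\sqrt H$ for $0\le t\le H^{-1/2}$. Guess $+1$ up to time $j$, and afterwards guess the majority of $\zeta_1,\dots,\zeta_j$. Because $\gamma^{j+1}\ge\gamma^{H+3}\ge1/32$, there is a universal $c_*>0$ such that
$$J_*(b_0)\le H/2-c_*\delta H^{3/2}. \tag{30}$$

*Step 4: proof of (a).* Let $N$ be the least $d$-th power with $N\ge8m$. As in the theory of $n$-widths [12], take an extreme point $w$ of $[-1,1]^N\cap\ker\mathsf M$. At most $4m$ of its coordinates lie in $(-1,1)$, since otherwise a nonzero kernel vector supported on those coordinates would contradict extremality. Hence $w\cdot w\ge N/2$. Let $\mathcal W=\{w\}$, and let $\nu_0$ be uniform on $\{w,-w\}$. The model has two actions and four observations, and (29) holds.

Since $\mathsf My_k=0$, the guesses of $\hat\pi$ depend only on the signs $z_k$. Averaging (27) over $y_k$ shows that these are independent fair signs under either value of $\theta$. Thus $J_{\hat\pi}(b_0)=H/2$, and (30) proves the first claim.

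Now form a second model by setting $\varepsilon_1=0$ and changing nothing else. It satisfies Assumption 1 with the same $L_0$. Its observations are independent of $\theta$, so its optimal value is $H/2$. By (26) and (28), the two models have the same observation law and the same projected posterior from every prior. Their projected belief MDPs therefore coincide. By (30), their true optimal values differ by at least $c_*\delta H^{3/2}$, so one of them has value error at least half of this.

*Step 5: proof of (b).* Let $\mathcal W=\{\pm1\}^N$, and let $\nu_0$ be uniform on $[-1,1]^N$. Then (29) holds with equality. Put $\tau_0=c_*/2$. We claim that there is a universal $C_*\ge8$ with the following property. If $N\ge C_*m$, then for every matrix $\mathsf M$ of rank $t\le4m$ and every Borel map $w(\cdot)$ into $\mathcal W$,
$$\int\big(w(\mathsf My)\cdot y\big)^2\nu_0(dy)\le\tau_0^2N^2. \tag{31}$$

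To prove this, delete dependent rows of $\mathsf M$ and select a set $\mathcal I$ of $t$ columns whose determinant has the largest absolute value. After multiplying by the inverse of that block, we may assume that it is the identity and that all $t\times t$ minors have absolute value at most one. The volume formula for zonotopes [14] gives
$$\mathrm{vol}_t\big(\mathsf M[-1,1]^N\big)=2^t\sum_{|\mathcal I'|=t}|\det\mathsf M_{\mathcal I'}|\le2^t\binom Nt.$$
The map $y\mapsto(\mathsf My,y_{\mathcal I^c})$ preserves volume. For fixed $v$, Hoeffding's inequality bounds the volume of
$$\Big\{y_{\mathcal I^c}\in[-1,1]^{N-t}:\ \Big|\sum_{j\notin\mathcal I}w_j(v)y_j\Big|>\tau_0N/2\Big\}$$
by $2^{N-t}\cdot2e^{-\tau_0^2N/8}$. Integrating over $v\in\mathsf M[-1,1]^N$ gives
$$\nu_0\big(|w(\mathsf My)\cdot y|>t+\tau_0N/2\big)\le2\binom Nte^{-\tau_0^2N/8}.$$
For $t=0$ this is Hoeffding's inequality itself. The left side of (31), divided by $N^2$, is therefore at most
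$$\Big(\frac{4m}N+\frac{\tau_0}2\Big)^2+2\Big(\frac{eN}{4m}\Big)^{4m}e^{-\tau_0^2N/8}.$$
This is at most $\tau_0^2$ when $N/m$ is large enough, which proves the claim.

Let $N$ be the least $d$-th power with $N\ge C_*m$. The model is now fixed and does not depend on the statistics. Take any family with $m$ statistics, and let $\pi$ be $\hat\pi$ or $\bar\mu$. By Step 2, given the earlier observations and $z_k$, the vector $w_k$ is a function of $\mathsf My_k$. So (31) applies conditionally at every time $k\ge1$, under either value of $\theta$.

For $|t|\le1/4$, the KL divergence between signs with means $t$ and $-t$ is $t\log\frac{1+t}{1-t}\le3t^2$. By the chain rule, (27) and (31), the laws of the first $k$ observations under $\theta=1$ and $\theta=-1$ have divergence at most $3k\tau_0^2\delta^2$. Pinsker's inequality gives $\Pr(\vartheta_k\ne\theta)\ge\frac12-\tau_0\delta\sqrt k$. Since $\sum_k\gamma^k\sqrt k\le H^{3/2}$, we conclude that
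$$J_\pi(b_0)\ge H/2-\tau_0\delta H^{3/2}.$$
Subtracting (30) gives $J_\pi(b_0)-J_*(b_0)\ge\frac12c_*\delta H^{3/2}$. □
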